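# On the convex hull of two mixing sets with many shared continuous variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu, Kılınç-Karzan and Küçükyavuz described the convex hull of two mixing sets that share their binary variables and two continuous variables with coefficients ±1. They left open the case of many continuous variables with general coefficients. We treat two mixing sets that share any number of nonnegative unbounded variables, and any number of bounded variables with a common coefficient column. We assume that the unbounded variables can increase both rows at once, and we impose a condition on the position of the right-hand sides. This condition holds for all nonnegative right-hand sides if there are no bounded variables, or if the unbounded variables have nonnegative coefficients. Under these assumptions we describe the convex hull explicitly in the original space. The inequalities come from planar polygons with at most four vertices and can be separated in polynomial time. We give sufficient facet conditions and show that quadrilaterals are needed. A criterion for any number of rows and any polyhedral domain shows that the condition on the right-hand sides cannot be dropped.

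**Keywords** Mixing inequalities · Joint chance constraints · Convex hull · Submodularity · Minkowski decomposition

**Mathematics Subject Classification** 90C11 · 90C15 · 90C57

## 1 Introduction

Let $\Omega:=\{1,\dots,m\}$, and let $\mathcal Q$ be the set of all $(x,y,z)\in\mathbb R^n\times\mathbb R^q\times\mathbb R^m$ satisfying

$$Ax+b\sum_{i=1}^q y_i+(r^j-\ell)z_j\ge r^j,\qquad j\in\Omega,\tag{1a}$$

$$x\ge 0,\qquad 0\le y\le u,\tag{1b}$$

$$z\in\{0,1\}^m.\tag{1c}$$

The data are a matrix $A\in\mathbb R^{2\times n}$ with columns $a_1,\dots,a_n$, a nonzero vector $b\in\mathbb R^2$, bounds $u>0$, and vectors $r^j\ge\ell$ in $\mathbb R^2$. We allow $q=0$, in which case $b$ may be chosen freely. Each row of (1a) is a mixing system. Its continuous part must reach the level given by $r^j$ when $z_j=0$, and only the level given by $\ell$ otherwise.

Mixing inequalities describe the convex hull of one such system, and also of several systems with one separate continuous variable each [1,7]. Liu, Kılınç-Karzan and Küçükyavuz [10] studied the case

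$$n=q=1,\quad a_1=(1,1),\quad b=(1,-1),\quad \ell=(0,-u),\quad r^j=(w_j,v_j),$$

which we denote by $\mathcal P$. Their main theorem says that, if $0\le v_j\le w_j\le u$, one further class of inequalities completes the description of $\operatorname{conv}(\mathcal P)$. They adapted this class to $q=1$ and general $A\ge0$, but obtained no hull description there. General coefficients on several shared variables is the first open problem they list.

Kılınç-Karzan, Küçükyavuz and Lee [8] identified mixing inequalities as polymatroid inequalities. For sets with one continuous variable per row and one linking constraint, they determined when mixing and aggregated mixing inequalities give the hull, and they recovered the theorem of [10]. Their Proposition 2 admits general nonnegative coefficients, under an independence hypothesis that makes single-row inequalities sufficient. Yu and Küçükyavuz [17] extend the submodular approach to general integer variables. Niu et al. [13] study a related nonsubmodular width function.

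In general, the inequalities of [8,10] and the blending inequalities of [9,18] apply to $\mathcal Q$ through linear combinations of its two rows. Even all valid inequalities of that form can lose a factor arbitrarily close to 2 (Example 2.1). Luedtke's inequalities [12] allow other continuous coefficients, but they are built from single-scenario optimal values and come with no hull description for $\mathcal Q$.

Our main result, Theorem 3.1, describes $\operatorname{conv}(\mathcal Q)$ for all $n$ and $q$ under Assumptions B1 and B2 of Sect. 2. The continuous coefficients come from $O(n^4)$ polygons with at most four vertices, and these polygons depend only on $A$ and $b$. The theorem contains that of [10]. It also covers the general set (2)–(4) of [10] with nonnegative right-hand sides and nonzero rows of $A$, with no ordering assumption on the data and for every $u>0$.

We use several known ideas. The passage from submodular functions to convex hulls is due to Edmonds [5] and Lovász [11], and its use for mixing sets is due to [8]. Our submodularity test is a local form of the edge criterion for support functions in [6]; see [3,4] for related results on parametric optimization. The main new step, Lemma 3.2, refines the classical decomposition of a polygon into a Minkowski sum of segments and triangles [16] so that it respects variable bounds. The reduction to such simple test functions parallels Blackwell's comparison of two-state experiments [2].

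We write $[n]:=\{1,\dots,n\}$, $(\alpha)_+:=\max\{\alpha,0\}$ and $u(I):=\sum_{i\in I}u_i$. The symbols $\vee$ and $\wedge$ denote componentwise maximum and minimum, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector. A *box* is a set $[\underline r,\bar r]$ with $\underline r<\bar r$ in every coordinate. Polygons are convex and may be points or segments. The support function of a polygon $K$ is $h_K(d):=\max_{\lambda\in K}\lambda^\top d$. A vector $d\neq0$ is an *edge normal* of $K$ if this maximum is attained at more than one point.

### 1.1 Two-sided and joint chance constraints

Consider a chance constraint on $x\ge0$ in which scenario $j$ requires $|d^\top x-h_j|\le p^\top x-g_j$. Its big-M formulation contains (1) with $q=0$, rows $(p+d)^\top$ and $(p-d)^\top$, and $r^j=(g_j+h_j,\,g_j-h_j)$. The set $\mathcal P$ arises when $p^\top x$ and $d^\top x$ are replaced by two variables, whereas $\mathcal Q$ retains $x$ itself. Any two rows of a joint chance constraint with random right-hand sides give the same structure.

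In both cases $\ell$ can be any valid lower bound on the two rows, such as their quantiles, with $r^j$ replaced by $r^j\vee\ell$. The right-hand sides are therefore nonnegative as soon as $\ell$ is. As in [8,10], the knapsack constraint on $z$ is not part of the set that we convexify.

### 1.2 Outline

Section 2 states the assumptions and derives the inequalities. Section 3 gives facet conditions, the hull description, and the criterion for more rows. Section 4 treats separation, and Sect. 5 lists the cases not covered.

## 2 Problem setup and valid inequalities for the set $\mathcal Q$

Call a vector in $\mathbb R^2$ *mixed* if one entry is positive and the other is negative. The *descending edges* of (1) are

- the segment $[0,u([q])\,b]$, if $q\ge1$ and $b$ is mixed;
- the rays $u(I)\,b+\mathbb R_+a_i$, where $I\subseteq[q]$ and $a_i$ is mixed.

Our assumptions are as follows.

**B1:** $Ax>0$ for some $x\ge0$.

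**B2:** Some box contains $r^1,\dots,r^m$, and its interior meets no descending edge.

**Observation 2.1** *Assumption B2 holds in each of the following cases:*

1. *$q=0$ and all $r^j\ge0$;*
2. *no column of $A$ is mixed and all $r^j\ge0$;*
3. *neither $b$ nor any column of $A$ is mixed;*
4. *$\mathcal Q=\mathcal P$ and $\min_jw_j+\min_jv_j\ge0$.*

*Proof* In cases 1 and 2, every descending edge lies on a mixed ray from the origin, so we may take $\underline r=0$. In case 3 there is no descending edge. In case 4 the only one lies on the line $r_1+r_2=0$, and we take $\underline r=(\min_jw_j,\min_jv_j)$. □

Several arguments apply to a more general set. For a polyhedron $X$, a matrix $G$ with $t$ rows, and vectors $r^j\ge\ell$ in $\mathbb R^t$, let

$$\mathcal M:=\{(\xi,z)\in X\times\{0,1\}^m:\ G\xi+(r^j-\ell)z_j\ge r^j,\ j\in\Omega\}.$$

The set $\mathcal Q$ is the case $\xi=(x,y)$ and $G=[A,b,\dots,b]$, with $X$ given by (1b). For $V\subseteq\Omega$, define

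$$r(V):=\ell\vee\bigvee_{j\in V}r^j,\qquad z(V):=\sum_{j\notin V}e_j,\qquad P(r):=\{\xi\in X:G\xi\ge r\}.$$

Then $(\xi,z(V))\in\mathcal M$ if and only if $\xi\in P(r(V))$.

All nonempty sets $P(r)$ have the same recession cone. Call $g$ *admissible* if $g^\top\xi\ge0$ on this cone. For admissible $g$, the function

$$\varphi_g(r):=\min\{g^\top\xi:\xi\in P(r)\}$$

is polyhedral, convex and nondecreasing, and it is finite whenever $P(r)\ne\emptyset$.

### 2.1 Valid inequalities

For a permutation $\sigma$ of $\Omega$, put $V_0:=\emptyset$ and $V_k:=\{\sigma_1,\dots,\sigma_k\}$. The *chain inequality* for $\sigma$ and an admissible $g$ is

$$g^\top\xi+\sum_{k=1}^m\big[\varphi_g(r(V_k))-\varphi_g(r(V_{k-1}))\big]z_{\sigma_k}\ge\varphi_g(r(\Omega)).\tag{2}$$

Set $\mu_k:=z_{\sigma_{k+1}}-z_{\sigma_k}$ for $0\le k\le m$, where $z_{\sigma_0}:=0$ and $z_{\sigma_{m+1}}:=1$. Then $\sum_k\mu_k=1$ and $\sum_k\mu_kz(V_k)=z$. Summation by parts turns (2) into

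$$g^\top\xi\ge\sum_{k=0}^m\mu_k\,\varphi_g(r(V_k)).\tag{3}$$

Let $\pi(\xi,s):=G\xi-s$. A *wall* is a set $\pi(F)$ of dimension $t-1$, where $F$ is a face of $X\times\mathbb R^t_+$. A wall is *bad* if its normal vector has two nonzero entries of the same sign.

**Lemma 2.1** *Let $B=[\underline r,\bar r]$ be a box with $P(\bar r)\ne\emptyset$ whose interior meets no bad wall. If all $r^j\in B$, then every chain inequality is valid for $\mathcal M$.*

*Proof* The domain of $\varphi:=\varphi_g$ is full-dimensional and contains $B$. It is covered by the full-dimensional cells on which $\varphi$ is affine.

Suppose that two cells with gradients $\lambda\neq\lambda'$ meet in a set $E$ of dimension $t-1$. The function $\varphi$ is at least the average of the two affine pieces, with equality exactly on $E$. So $E$ is the set of minimizers of $\varphi(r)-\bar\lambda^\top r$, where $\bar\lambda=(\lambda+\lambda')/2$. Since

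$$\varphi(r)=\min\{g^\top\xi:(\xi,s)\in X\times\mathbb R^t_+,\ \pi(\xi,s)=r\},$$

we have $E=\pi(F)$ for the face $F$ that minimizes $g^\top\xi-\bar\lambda^\top\pi(\xi,s)$. Thus $E$ is a wall with normal $\lambda'-\lambda$.

Fix rows $i\ne i'$. Almost every line parallel to $e_i$ changes cells only by crossing such sets $E$ transversally. When the gradient changes from $\lambda$ to $\lambda'$ as $r_i$ increases, convexity gives $\lambda'_i>\lambda_i$. If the crossing lies in the interior of $B$, the wall is not bad, so $\lambda'_{i'}\le\lambda_{i'}$. Hence $\partial\varphi/\partial r_{i'}$ is nonincreasing along almost every such line inside $B$.

Integrating in $r_{i'}$ and using continuity, we find that $\varphi(r+\beta e_{i'})-\varphi(r)$ is nonincreasing in $r_i$ for each $\beta\ge0$, as long as the arguments lie in $B$. Changing one coordinate at a time (see [15]) yields

$$\varphi(r)+\varphi(r')\ge\varphi(r\vee r')+\varphi(r\wedge r'),\qquad r,r'\in B.$$

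Let $f(V):=\varphi(r(V))$. For nonempty $U$ and $V$, the vectors $r(U)$ and $r(V)$ lie in $B$. Moreover, $r(U\cup V)=r(U)\vee r(V)$ and $r(U\cap V)\le r(U)\wedge r(V)$. Hence $f(U)+f(V)\ge f(U\cup V)+f(U\cap V)$. This is trivial when $U$ or $V$ is empty, so $f$ is submodular.

At $z=z(V)$, inequality (2) reads

$$g^\top\xi\ge f(\emptyset)+\sum_{k:\,\sigma_k\in V}\big[f(V_k)-f(V_{k-1})\big].$$

Each bracket is at most $f(V\cap V_k)-f(V\cap V_{k-1})$. The right-hand side is therefore at most $f(V)$, and $f(V)\le g^\top\xi$ on $P(r(V))$. □

There are infinitely many chain inequalities. For $\mathcal Q$ we now select finitely many. Call $\lambda^\top b$ the *height* of $\lambda\in\mathbb R^2$. A *chord* of a polygon is the set of its points of one given height. For a polygon $K$ and $\gamma\in\mathbb R^q$, define $c_K:=(h_K(a_1),\dots,h_K(a_n))$ and

$$\phi_{K,\gamma}(r):=\max_{\lambda\in K}\Big\{\lambda^\top r-\sum_{i=1}^qu_i(\lambda^\top b-\gamma_i)_+\Big\}.\tag{4}$$

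The *polygon mixing inequality* for $K$, $\gamma$ and $\sigma$ is

$$c_K^\top x+\gamma^\top y+\sum_{k=1}^m\big[\phi_{K,\gamma}(r(V_k))-\phi_{K,\gamma}(r(V_{k-1}))\big]z_{\sigma_k}\ge\phi_{K,\gamma}(r(\Omega)).\tag{5}$$

**Definition 2.1** Let $D:=\{a_1,\dots,a_n,-e_1,-e_2\}$. A polygon $K$ is *elementary* if it is $\{e_1\}$ or $\{e_2\}$, or if

- (a) $K$ is a segment, a triangle, or a quadrilateral with two opposite vertices of equal height;
- (b) every edge normal of $K$ is a positive multiple of a vector in $D$; and
- (c) $K$ lies in $\mathbb R^2_+$ and meets both coordinate axes.

A pair $(K,\gamma)$ is *elementary* if $K$ is elementary and each $\gamma_i$ is the height of a vertex of $K$.

Up to scaling, there are $O(n^4)$ elementary polygons. Indeed, the edge normals determine a segment or triangle up to scaling and translation. A quadrilateral in (a) consists of two triangles on a common side orthogonal to $b$. Condition (c) fixes the translation. Scaling $(K,\gamma)$ only scales (5).

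For an elementary pair, let $W(K,\gamma)$ consist of the vertices of $K$ and the endpoints of its chords at the heights $\gamma_i$. This set has at most four points, and the maximum in (4) is attained on it. All coefficients in (5) are thus given in closed form.

**Lemma 2.2** *Assume B1, and let $\Lambda(c):=\{\lambda\in\mathbb R^2_+:A^\top\lambda\le c\}$. This set is bounded. The vector $(c,\gamma)$ is admissible if and only if $\Lambda(c)\ne\emptyset$, and then $\varphi_{(c,\gamma)}=\phi_{\Lambda(c),\gamma}$. If $K$ satisfies (a)–(c), then $\Lambda(c_K)=K$.*

*Proof* Take $x^0\ge0$ with $Ax^0>0$. Then every $P(r)$ is nonempty, and $\lambda^\top Ax^0\le c^\top x^0$ bounds $\Lambda(c)$. The claims on admissibility and on $\varphi_{(c,\gamma)}$ follow from linear programming duality, because the optimal multiplier of $y_i\le u_i$ is $(\lambda^\top b-\gamma_i)_+$.

By (c), $\Lambda(c_K)=\{\lambda:\lambda^\top d\le h_K(d),\ d\in D\}$. If $K$ is two-dimensional, this system contains all its edge inequalities by (b). If $K$ is a segment, (b) confines $\lambda$ to the line through $K$. By boundedness, each direction of that line has positive inner product with some $d\in D$. The inequality for $d$ cuts the line at the corresponding endpoint of $K$. □

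**Proposition 2.1** *The union of the bad walls of $\mathcal Q$ is the union of its descending edges. Under B1 and B2, inequality (5) is valid for $\mathcal Q$ for every elementary pair and every $\sigma$.*

*Proof* For $t=2$, a wall $\pi(F)$ is bad exactly when its direction is mixed. Each descending edge is such a wall.

Conversely, let $\pi(F)$ be bad. Every variable not fixed on $F$ has a column that is zero or parallel to the wall, so $s=0$ on $F$. If $y$ is fixed on $F$, then $\pi(F)$ is a union of descending rays. Otherwise $b$ is mixed, and $\pi(F)$ is a segment between two points of the form $u(I)b$, possibly extended by descending rays.

For $K=\{e_i\}$ we have $\phi_{K,\gamma}(r)=r_i$, and (5) is an ordinary mixing inequality for row $i$ [1,7]. For the other elementary pairs, (5) is a chain inequality by Lemma 2.2, and Lemma 2.1 applies. □

**Example 2.1** Let $q=0$, and let $A$ have columns $(1,0)$, $(0,1)$, $(1,1)$. Let $\ell=0$, $r^1=(1,0)$ and $r^2=(0,M)$ with $M>1$. The triangle $\operatorname{conv}\{0,e_1,e_2\}$ gives

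$$x_1+x_2+x_3+z_1+(M-1)z_2\ge M.$$

At $\hat z=(0,1-1/M)$, this requires $x_1+x_2+x_3\ge2-1/M$.

Now take $\hat x=(0,0,1)$, whose entries sum to 1. The vector $(A\hat x,\hat z)$ is a convex combination of $((1,0),(0,1))$ and $((1,M),(0,0))$, and both are images of points of $\mathcal Q$. So $(\hat x,\hat z)$ satisfies every valid inequality whose continuous part is a linear combination of the two rows.

## 3 Convex hull of the set $\mathcal Q$

### 3.1 When are inequalities (5) facets of $\operatorname{conv}(\mathcal Q)$?

**Proposition 3.1** *Assume B1 and B2, and let $(K,\gamma)$ be elementary. Suppose that $K$ is a triangle, or a quadrilateral whose chord at some height $\gamma_i$ is a diagonal. Suppose also that each point of $W(K,\gamma)$ is the unique maximizer in (4) at $r=r(V_k)$ for some $k\in\{0,\dots,m\}$. Then (5) defines a facet of $\operatorname{conv}(\mathcal Q)$.*

*Proof* The argument is given in Appendix A. □

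### 3.2 Outer description of $\operatorname{conv}(\mathcal Q)$

**Theorem 3.1** *Under B1 and B2, $\operatorname{conv}(\mathcal Q)$ is the set of points that satisfy (1b), $0\le z\le\mathbf 1$, and inequalities (5) for all elementary pairs $(K,\gamma)$ and all permutations $\sigma$.*

We need two lemmas. The first shows that chain inequalities are always sufficient.

**Lemma 3.1** *Suppose $P(r(\Omega))\ne\emptyset$ and $0\le z_{\sigma_1}\le\dots\le z_{\sigma_m}\le1$. If $(\xi,z)$ satisfies (2) for this $\sigma$ and all admissible $g$, then $(\xi,z)\in\operatorname{conv}(\mathcal M)$.*

*Proof* Here all $\mu_k\ge0$. Consider the polyhedron $S:=\sum_{k:\mu_k>0}\mu_kP(r(V_k))$. The function $g^\top\xi$ is bounded below on $S$ exactly when $g$ is admissible, and its minimum is then the right-hand side of (3). Hence $\xi\in S$. Write $\xi=\sum_k\mu_k\xi^k$ with $\xi^k\in P(r(V_k))$. Then $(\xi,z)=\sum_k\mu_k(\xi^k,z(V_k))$. □

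The second lemma splits any dual polygon into elementary ones in such a way that the functions (4) add up.

**Lemma 3.2** *Assume B1. Let $\Lambda=\Lambda(c)$ be nonempty, and let each $\gamma_i$ be the height of some point of $\Lambda$. Then there are finitely many elementary pairs $(K^\nu,\gamma^\nu)$ and weights $\theta_\nu\ge0$ such that*

$$h_\Lambda=\sum_\nu\theta_\nu h_{K^\nu},\qquad\gamma=\sum_\nu\theta_\nu\gamma^\nu,\qquad\phi_{\Lambda,\gamma}=\sum_\nu\theta_\nu\phi_{K^\nu,\gamma^\nu}.\tag{6}$$

*Proof* We cut $\Lambda$ into slabs and rescale the slabs separately.

*Step 1: a cone of polygons.* Fix $b^\perp\ne0$ orthogonal to $b$, and regard it as pointing to the right. Let $\eta_0<\dots<\eta_N$ be the distinct values among the $\gamma_i$ and the vertex heights of $\Lambda$. Write $\gamma_i=\eta_{k(i)}$.

The chord at height $\eta_k$ is $[L_k,R_k]$, where $R_k-L_k=\omega_kb^\perp$ and $\omega_k\ge0$. Define

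$$p_k:=L_k-L_{k-1},\qquad p'_k:=R_k-R_{k-1}\qquad(k\in[N]),$$

$$p_0:=p_{N+1}:=0,\qquad p'_0:=\omega_0b^\perp,\qquad p'_{N+1}:=-\omega_Nb^\perp.$$

Then $p'_k-p_k=\Delta_kb^\perp$ for scalars $\Delta_0,\dots,\Delta_{N+1}$ with sum zero. Chord length is a concave function of height. Therefore every index with $\Delta_k>0$ precedes every index with $\Delta_k<0$.

Let $C:=\{\chi\in\mathbb R_+^{N+2}:\sum_k\chi_k\Delta_k=0\}$. For $\chi\in C$ and $0\le k\le N$, put

$$L_k(\chi):=\sum_{l\le k}\chi_lp_l,\qquad R_k(\chi):=\sum_{l\le k}\chi_lp'_l.$$

By the sign pattern of $\Delta$, the difference $R_k(\chi)-L_k(\chi)$ is a nonnegative multiple of $b^\perp$. The two paths use the edge directions of the left and right boundaries of $\Lambda$ in their original order. They are therefore the left and right boundaries of a polygon $K(\chi)$.

Let $\gamma_i(\chi)$ be the height of $L_{k(i)}(\chi)$. We have $\Lambda=L_0+K(\mathbf 1)$ and $\gamma_i=L_0^\top b+\gamma_i(\mathbf 1)$.

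*Step 2: linearity in $\chi$.* Fix $r$ with $r^\top b^\perp\ge0$, and consider the objective in (4) for the pair $(K(\chi),\gamma(\chi))$. On each chord it is largest at the right endpoint. Its value at $R_0(\chi)$ is $\chi_0r^\top p'_0$. From $R_{k-1}(\chi)$ to $R_k(\chi)$ it is affine and changes by $\chi_k\delta_k$, where

$$\delta_k:=r^\top p'_k-(\eta_k-\eta_{k-1})\sum_{i:\,k(i)<k}u_i$$

does not depend on $\chi$.

For $\chi=\mathbf 1$, the ratios $\delta_k/(\eta_k-\eta_{k-1})$ are the successive slopes of the maximum over a chord, as a function of height. That function is concave, so the ratios are nonincreasing. Thus the positive $\delta_k$ come first, and for every $\chi\in C$,

$$\phi_{K(\chi),\gamma(\chi)}(r)=\chi_0r^\top p'_0+\sum_{k=1}^N\chi_k(\delta_k)_+.$$

If $r^\top b^\perp<0$, the same argument applies to the left boundary, with $p_k$ in place of $p'_k$. So $\phi_{K(\chi),\gamma(\chi)}(r)$ is linear in $\chi\in C$ for every $r$. The same computation with $u=0$ shows that $h_{K(\chi)}(r)$ is linear in $\chi$. Finally, $\gamma(\chi)$ is linear by definition.

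*Step 3: extreme rays.* The cone $C$ is an orthant cut by one equation. Hence $\mathbf 1=\sum_\nu\chi^\nu$, where each $\chi=\chi^\nu\in C$ has one of two forms.

- Its support is one index $k$ with $\Delta_k=0$. Then $K(\chi)=[0,\chi_kp_k]$, and each $\gamma_i(\chi)$ is the height of an endpoint.
- Its support is $\{k,k'\}$ with $\Delta_k>0>\Delta_{k'}$, so $k<k'$. Then
$$K(\chi)=\operatorname{conv}\{0,\ \chi_kp_k,\ \chi_kp'_k,\ \chi_kp_k+\chi_{k'}p_{k'}\}.$$

In the second case, the first listed point is lowest and the last is highest. The two middle points are distinct and have the same height. Each $\gamma_i(\chi)$ is one of these three heights.

The least and greatest heights are attained at vertices. If the middle height lies strictly between them, then $K(\chi)$ is two-dimensional, so at least one middle point is a vertex. Thus every $\gamma_i(\chi)$ is a vertex height.

If all four points are vertices, then $1\le k<k'\le N$, because $p_0=p_{N+1}=0$. The middle height is then strictly intermediate, and the middle points are opposite vertices. Thus $K(\chi)$ satisfies (a).

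*Step 4: translation.* Translating $K$ by a vector $\tau$, and adding $\tau^\top b$ to each $\gamma_i$, adds $\tau^\top r$ to both $h_K(r)$ and $\phi_{K,\gamma}(r)$. Translate each pair from Step 3 in this way so that (c) holds. Discard the pairs whose polygon becomes $\{0\}$, since they contribute zero, and call the others $(K^\nu,\gamma^\nu)$.

By Step 2, there is one vector $\tau$ such that (6) holds with unit weights once $\tau^\top r$, $(\tau^\top b)\mathbf 1$ and $\tau^\top r$ are added to the three right-hand sides. Evaluating the first identity at $r=-e_i$ gives $\tau_i=\min_{\lambda\in\Lambda}\lambda_i\ge0$. The extra terms are therefore supplied by the elementary pairs with polygons $\{e_1\}$ and $\{e_2\}$, taken with weights $\tau_1$ and $\tau_2$.

It remains to check (b). The first identity says that $\Lambda$ is a translate of the Minkowski sum of the $K^\nu$. Every edge normal of a summand is an edge normal of the sum. Since $\Lambda$ is defined by inequalities with normals in $D$, condition (b) follows. □

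*Proof of Theorem 3.1* Validity is Proposition 2.1. By Lemma 3.1, it suffices to derive every chain inequality from (1b) and the elementary inequalities (5) with the same $\sigma$. This part uses only B1.

Let $(c,\gamma)$ be admissible and put $\Lambda=\Lambda(c)$. We have $c\ge c_\Lambda$ and $x\ge0$. By (3) and Lemma 2.2, it is enough to derive

$$c_\Lambda^\top x+\gamma^\top y\ge\sum_{k=0}^m\mu_k\,\phi_{\Lambda,\gamma}(r(V_k)).\tag{7}$$

If $\gamma_i$ exceeds the greatest height in $\Lambda$, lower it to that height. The right-hand side of (7) is unchanged, and the left-hand side does not increase. If $\gamma_i$ lies below the least height by $\varepsilon$, raise it by $\varepsilon$. This adds $\varepsilon u_i$ on the right and $\varepsilon y_i\le\varepsilon u_i$ on the left. In both cases the new inequality implies the old one.

We may therefore apply Lemma 3.2. By (6), inequality (7) is the sum, with weights $\theta_\nu$, of inequalities (5) for the pairs $(K^\nu,\gamma^\nu)$. □

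The general set of [10] has $q=1$ and, after scaling its rows, $b=(1,-1)$. When $A$ is positive, the list of polygons is short.

**Corollary 3.1** *Let $q=1$ and $b=(1,-1)$. Suppose that all entries of $A$ are positive and that B2 holds, as it does when all $r^j\ge0$. Put*

$$\alpha_i:=\frac{a_{1i}+a_{2i}}{a_{1i}},\qquad\beta_i:=\frac{a_{1i}+a_{2i}}{a_{2i}}.$$

*Then $\operatorname{conv}(\mathcal Q)$ is described by the variable bounds, the mixing inequalities of the two rows, and inequalities (5) for*

$$K_{ii'}=\operatorname{conv}\{0,\ \alpha_ie_1,\ (1,1),\ \beta_{i'}e_2\},\qquad\alpha_i\le\alpha_{i'},\qquad\gamma\in\{-\beta_{i'},0,\alpha_i\}.$$

*Proof* Let $K$ satisfy (a)–(c). A positive combination of its edge normals is zero, so these normals are $-e_1$, $-e_2$ and one or two columns of $A$. Hence $K$ has a vertex at the origin and an edge on each axis.

If $K$ is a triangle, it is a multiple of some $K_{ii}$. If it is a quadrilateral, its diagonal of constant height must start at the origin, and we scale the other end to $(1,1)$. The line through $(1,1)$ with normal $a_i$ meets the axes at $\alpha_ie_1$ and $\beta_ie_2$. So $K=K_{ii'}$ for some $i,i'$. The point $(1,1)$ is a vertex exactly when $1/\alpha_i+1/\beta_{i'}>1$, that is, when $\alpha_i<\alpha_{i'}$. □

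**Remark 3.1** For $\mathcal P$, the only polygon in Corollary 3.1 is $\operatorname{conv}\{0,2e_1,2e_2\}$. For $\gamma=2,-2,0$, the function (4) is, respectively,

$$\max\{0,2r_1,2r_2\},\qquad\max\{-2u,\,2r_1-4u,\,2r_2\},\qquad\max\{0,\,2r_1-2u,\,r_1+r_2,\,2r_2\}.$$

If $0\le v_j\le w_j\le u$, these equal $2r_1$, $2r_2$ and $(r_1+r_2)_+$ at every $r=r(V)$. The first two give mixing inequalities again. The third gives the generalized mixing inequalities (11) of [10]. This recovers [10, Theorem 3.1].

**Example 3.1** All the quadrilaterals in Corollary 3.1 can be needed, even with three scenarios. Let the columns of $A$ be pairwise nonparallel, let $u\ge\max_i\beta_i$, and let $M$ be large. Take

$$\ell=(0,-u),\qquad r^1=(0,1),\qquad r^2=(u,0),\qquad r^3=(M,0).$$

For $\alpha_i<\alpha_{i'}$ and $\gamma=0$, we have

$$\phi_{K_{ii'},0}(r)=\max\{0,\ \beta_{i'}r_2,\ r_1+r_2,\ \alpha_i(r_1-u)\}.$$

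For $\sigma=(1,2,3)$, the vectors $r(V_k)$ are $(0,-u)$, $(0,1)$, $(u,1)$ and $(M,1)$. Since $\alpha_i,\beta_{i'}>1$, the four terms are the unique maxima at these four vectors, in this order. By Proposition 3.1,

$$c_{K_{ii'}}^\top x+\beta_{i'}z_1+(u+1-\beta_{i'})z_2+\big(\alpha_i(M-u)-u-1\big)z_3\ge\alpha_i(M-u)$$

defines a facet. No two of these $\binom n2$ inequalities are proportional.

### 3.3 More rows, other domains, and the role of B2

**Theorem 3.2** *Fix a polyhedron $X$, a matrix $G$ with $t$ rows, a box $B=[\underline r,\bar r]$ with $P(\bar r)\ne\emptyset$, and $\ell\le\underline r$. The following are equivalent.*

1. *For every $m$ and all $r^1,\dots,r^m\in B$, the chain inequalities and $0\le z\le\mathbf 1$ describe $\operatorname{conv}(\mathcal M)$.*
2. *No bad wall meets the interior of $B$.*

*If statement 2 fails, then some chain inequality is invalid for an instance with three scenarios in $B$.*

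*Proof* Lemmas 2.1 and 3.1 show that statement 2 implies statement 1.

Suppose that a wall $\pi(F)$ meets the interior of $B$, and that its normal $\delta$ has $\delta_i\delta_{i'}>0$ for some $i\ne i'$. Choose a linear function $g_0^\top\xi+\lambda^\top s$ whose set of minimizers over $X\times\mathbb R^t_+$ is $F$. Then $\lambda\ge0$, and $g:=g_0+G^\top\lambda$ is admissible. Moreover,

$$\varphi_g(r)-\lambda^\top r=\min\{g_0^\top\xi+\lambda^\top s:(\xi,s)\in X\times\mathbb R^t_+,\ \pi(\xi,s)=r\}.$$

This function of $r$ is minimized exactly on $\pi(F)$.

Pick $\rho$ in the relative interior of $\pi(F)$ and in the interior of $B$. For small $\varepsilon>0$, the points

$$r^1:=\rho+\varepsilon(\delta_{i'}e_i-\delta_ie_{i'}),\qquad r^2:=\rho-\varepsilon(\delta_{i'}e_i-\delta_ie_{i'})$$

lie in $\pi(F)\cap B$. Their join and meet lie outside the hyperplane containing $\pi(F)$. Hence

$$\varphi_g(r^1)+\varphi_g(r^2)<\varphi_g(r^1\vee r^2)+\varphi_g(r^1\wedge r^2).$$

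Let $r^3:=r^1\wedge r^2$ and $\sigma=(3,1,2)$. At $z=z(\{2,3\})$, inequality (2) requires

$$g^\top\xi\ge\varphi_g(r^1\wedge r^2)+\varphi_g(r^1\vee r^2)-\varphi_g(r^1)>\varphi_g(r^2).$$

A minimizer of $g^\top\xi$ over $P(r^2)$ gives a point of $\mathcal M$ that violates it. □

Under B1, the system in Theorem 3.1 implies every chain inequality. So if a descending edge meets the interior of a box with $\underline r\ge\ell$, that system is invalid for some data in the box. In this sense B2 is the exact condition.

Theorem 3.2 also shows why two rows are special. If $t=2$ and $X$ is any polyhedral cone, every bad wall lies on a mixed line through the origin and misses the positive quadrant. For $t=3$ this fails even when $X=\mathbb R^2_+$. The columns $(1,1,0)$ and $(0,1,1)$ span a bad wall with normal $(1,-1,1)$ through the point $(1,2,1)$.

## 4 Separation of inequalities (5)

For each polygon there are $m!$ permutations and up to $3^q$ vectors $\gamma$. Sorting handles both choices.

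**Proposition 4.1** *Under B1 and B2, separation over $\operatorname{conv}(\mathcal Q)$ takes $O(m\log m+n^4(q+1)^2(m+n))$ arithmetic operations. In the setting of Corollary 3.1 it takes $O(m\log m+n^2(m+n))$.*

*Proof* Let $(\hat x,\hat y,\hat z)$ satisfy the variable bounds. Choose $\sigma$ to sort $\hat z$ in nondecreasing order, so that all $\mu_k\ge0$. By Lemma 3.1 and the proof of Theorem 3.1, only this permutation needs to be checked. Number the bounded variables so that $\hat y_i/u_i$ is nonincreasing.

Fix an elementary polygon $K$. List its vertex heights as $\eta^-\le\eta^0\le\eta^+$, repeating a value if there are fewer than three. Every eligible $\gamma$ equals $\eta^-$ on $I$, $\eta^0$ on $J\setminus I$, and $\eta^+$ elsewhere, for some $I\subseteq J\subseteq[q]$. For $\lambda\in K$, the sum in (4) is

$$u(I)(\lambda^\top b-\eta^-)+\big(u(J)-u(I)\big)(\lambda^\top b-\eta^0)_+,$$

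which is linear in $(u(I),u(J))$. Writing (5) in the form (3), we see that its violation is

$$\Phi(u(I),u(J))+(\eta^0-\eta^-)\,\hat y(I)+(\eta^+-\eta^0)\,\hat y(J)$$

for a convex function $\Phi$.

Let $Y$ be the piecewise linear interpolant of the points $(u([i]),\hat y([i]))$ for $0\le i\le q$. The fractional knapsack bound gives $\hat y(I)\le Y(u(I))$, with equality for initial segments $I=[i]$. Consider

$$\Phi(v,v')+(\eta^0-\eta^-)Y(v)+(\eta^+-\eta^0)Y(v'),\qquad0\le v\le v'\le u([q]).$$

This function is convex on each rectangle or triangle cut out by the breakpoints of $Y$. Its maximum is therefore attained at a pair of breakpoints. So the largest violation occurs with $I$ and $J$ both initial segments.

This leaves $O((q+1)^2)$ candidates per polygon. With prefix sums, each is evaluated in $O(m+n)$ operations. There are $O(n^4)$ polygons in general, and $O(n^2)$ in Corollary 3.1. □

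For fixed $n$ and $q$, this is the $O(m\log m)$ time needed to separate ordinary mixing inequalities.

## 5 Concluding remarks and future directions

Theorem 3.1 answers the question of [10] on general coefficients for two-row sets of the form (1) under B1 and B2. For bounded variables with nonparallel columns, or for more rows, Theorem 3.2 says when chain inequalities give the hull, but it does not provide an explicit finite list. We have not described the hull when B2 fails or when the knapsack constraint is included. The computational value of inequalities (5) remains to be tested.

## Appendix A. Proof of Proposition 3.1

By B1, there is an $x>0$ with $Ax+b\sum_iy_i>r(\Omega)$ for all $0\le y\le u$. Hence $\operatorname{conv}(\mathcal Q)$ is full-dimensional. Assumption B1 also gives $c_K\ne0$. Suppose that

$$c'^\top x+\gamma'^\top y+f^\top z=f_0\tag{8}$$

holds at every point of $\mathcal Q$ where (5) is tight. We show that (8) is a multiple of the equation given by (5).

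Fix $\lambda\in W:=W(K,\gamma)$, and choose $k$ such that $\lambda$ is the unique maximizer at $r(V_k)$. Consider the linear program

$$\min\Big\{c_K^\top x+\gamma^\top y:\ Ax+b\sum_iy_i-s=r(V_k),\ x\ge0,\ 0\le y\le u,\ s\ge0\Big\}.$$

Each optimal solution, together with $z(V_k)$, makes (5) tight. By Lemma 2.2 and $u>0$, the dual optimum is unique and is determined by $\lambda$.

Call $x_i$ *free at $\lambda$* if $\lambda^\top a_i=h_K(a_i)$. Likewise, call $y_i$ free if $\lambda^\top b=\gamma_i$, and call $s_i$ free if $\lambda_i=0$. By strict complementarity [14], some optimal solution has every free variable strictly inside its bounds. Small changes of the free variables that preserve the two equations also preserve optimality, and hence preserve (8). So there is a vector $\lambda'\in\mathbb R^2$ such that

$$c'_i=\lambda'^\top a_i,\qquad\gamma'_i=\lambda'^\top b,\qquad\lambda'_i=0\tag{9}$$

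whenever $x_i$, $y_i$ or $s_i$, respectively, is free at $\lambda$.

The set $W$ is the vertex set of one triangle, or of two triangles sharing a chord at some height $\gamma_i$. The endpoints of each side of these triangles have a common free variable whose column is nonzero and orthogonal to that side. For the shared chord this variable is $y_i$. For a side on the boundary of $K$, it exists by (b) and (c).

By (9), the map $\lambda\mapsto\lambda'$ sends each side vector to a multiple of itself. On each triangle it therefore has the form $\lambda'=\theta\lambda+\tau$. Two triangles with a common side have the same $\theta$ and $\tau$. Each coordinate axis contains a vertex of $K$, so (9) forces $\tau=0$.

Every $x_i$ and every $y_i$ is free at some point of $W$. Hence $(c',\gamma')=\theta(c_K,\gamma)$. Subtracting $\theta$ times the equation of (5) from (8) leaves an equation in $z$ alone. It holds at the $m+1$ affinely independent points $z(V_0),\dots,z(V_m)$, so it is trivial. □
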